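\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\loss}{loss}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathcal N}

\title{Matrix Product State Preparation and Learning in Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix product state (MPS) of fixed bond dimension can be prepared, disentangled and learned by a tree circuit of logarithmic depth. Measurements and feedforward are known to reduce the preparation depth to a constant for special families, and to $O(\log\log n)$ for translation-invariant or short-range correlated states.

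We show that constant depth suffices for all MPS. For every fixed bond dimension and every $\alpha>0$, each $n$-site MPS is prepared exactly and deterministically in constant depth on $O(n^{1+\alpha})$ qubits, using fan-out gates or, equivalently, measurements with parity feedforward. We assume no symmetry, translation invariance, injectivity or decay of correlations. With only $O(n)$ qubits the depth is $O(\log\log n)$. For arbitrary bond dimension $D$, the depth remains constant with $(nD)^{O(\log^\alpha n)}$ qubits.

The proof has two ingredients. A trade-off in port-based teleportation lets all levels of a tree circuit run at once. A structure theorem for products of transfer maps then supplies a tree for which the cost is polynomial. As an application, MPS of fixed bond dimension can be learned from $\widetilde O(n^3/\epsilon^2)$ copies so that both the learner and the circuit it outputs have constant depth.
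\end{abstract}

\section{Introduction}

We study the following family of states.

\begin{definition}[MPS$(D)$]
A unit vector $\ket\psi\in(\C^d)^{\otimes n}$ belongs to $\mathrm{MPS}(D)$ if there are $D\times D$ matrices $A^{[k]}_i$ with
$\braket{i_1\dots i_n|\psi}=\Tr[A^{[n]}_{i_n}\cdots A^{[1]}_{i_1}]$.
The matrices may depend arbitrarily on the site $k$ and on $n$. Open boundary conditions are a special case.
\end{definition}

Such a state has a short classical description. Passing between the description and the physical state takes a quantum circuit, and the two directions are closely related: MPS tomography finds a circuit that disentangles the state, and its inverse prepares the hypothesis. The original circuits have linear depth \cite{SSV05,CPF10}. Lin, Chia and Hung \cite{LCH25} used the fact that the reduced state of any interval has rank at most $D^2$ to arrange the disentanglers in a binary tree. This gives depth $O(\log n)$, or $O(\sqrt n)$ on a square lattice. For unitary preparation with two-qubit gates, the GHZ state shows that both bounds are optimal.

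These light-cone bounds disappear when the device can measure qubits and feed the outcomes forward. Every MPS of fixed bond dimension can then be prepared in depth $O(\log n)$ on a line \cite{LLKH22}. Constant depth is known for renormalization fixed points \cite{PSC21}, and for tensors through which measurement byproducts can be pushed \cite{SKC24,LML26}. Malz, Styliaris, Wei and Cirac \cite{MSWC24} obtained depth $O(\log\log(n/\epsilon))$ for translation-invariant MPS, and for inhomogeneous MPS that approach a fixed point after $O(\log n)$ sites are blocked. Murota et al.\ \cite{MSB26} gave exact versions of this method.

A general MPS satisfies none of these hypotheses, and a learner cannot assume them. Different parts of the bond may decay on different length scales, and these scales may vary along the chain. Computing the amplitudes coherently is no obvious remedy, since iterated products of constant-size matrices are $\mathsf{NC}^1$-hard. We therefore ask:
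\begin{center}
\emph{Once measurements are allowed, does any MPS require a depth that grows with $n$?}
\end{center}

\paragraph{Our results.}
With enough ancillas, none does. For fixed $D$, polynomially many qubits suffice (Theorem~\ref{thm:main}), and even $O(n^{1+\alpha})$ (Theorem~\ref{thm:width}). For unrestricted $D$, and for the tree-structured hypotheses of \cite{LCH25}, a slightly superpolynomial number suffices (Theorem~\ref{thm:anyD}). All of these preparations are exact. They yield a constant-depth disentangling learner whose hypothesis also has constant depth (Theorem~\ref{thm:learn}). Table~\ref{tab} gives a comparison.

Port-based teleportation was introduced in \cite{IH08}. Shallow circuits for it, and its connection to parallelizing a single unitary, appear in \cite{SSW26,AN26}. Arbitrary unitaries are now known to have constant-depth circuits \cite{NY26,Cao26}, but such general constructions need exponentially many ancillas when applied to $n$ sites. The power of shallow circuits is also studied in \cite{FS26}; we neither use those results nor compare with them quantitatively.

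\begin{table}[h]
\centering\small
\begin{tabular}{|p{3.1cm}|p{5.6cm}|p{5.5cm}|}
\hline
\textbf{Problem}&\textbf{Prior work}&\textbf{This work}\\\hline
Preparation, fixed $D$&depth $O(\log n)$ \cite{LLKH22}; $O(1)$ for special families \cite{PSC21,SKC24}&depth $O(1)$, width $O(n^{1+\alpha})$, all MPS\\\hline
Fixed $D$, width $O(n)$&depth $O(\log\log n)$ under structural assumptions \cite{MSWC24,MSB26}&depth $O(\log\log n)$, all MPS\\\hline
Preparation, any $D$&$O(\log n)$ layers of isometries&depth $O(1)$, width $(nD)^{O(\log^\alpha n)}$\\\hline
Disentangling learner, fixed $D$&depth $O(\log n)$, $\widetilde O(n^3/\epsilon^4)$ copies \cite{LCH25}&depth $O(1)$, $\widetilde O(n^3/\epsilon^2)$ copies\\\hline
\end{tabular}
\caption{Comparison for fixed local dimension. The circuits of \cite{LCH25} use no feedforward, and the cited preparation protocols fit on a line. Our circuits use fan-out, or equivalently feedforward, and need richer connectivity than a line.}
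\label{tab}
\end{table}

\section{Constant-depth algorithms for MPS preparation}

\begin{definition}[Circuits]
A circuit consists of layers of gates on disjoint qubits. A gate is a one- or two-qubit unitary, or a fan-out $\ket{b,x_1,\dots,x_m}\mapsto\ket{b,x_1\oplus b,\dots,x_m\oplus b}$. The \emph{width} is the total number of qubits.

A circuit \emph{realizes} the linear map obtained by initializing all non-input qubits to $0$, running the circuit, and projecting all non-output qubits onto $0$. If this map is an isometry, the projection succeeds with certainty, and we say that the circuit \emph{implements} it. \emph{Preparing} a state is the case with no input.
\end{definition}

We ignore global phases and take $n,d\ge2$. Classical running times refer to exact real arithmetic, with spectral decompositions and elementary functions available.

\begin{theorem}\label{thm:main}
There is an absolute constant $t$, and for each $D$ a constant $K$, such that every $n$-qudit state in $\mathrm{MPS}(D)$ is prepared exactly by a circuit of depth $t$ and width $(nd)^K$. For fixed $D$, Algorithm~\ref{alg:main} finds the circuit from the tensors in polynomial time.
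\end{theorem}

We describe the construction here and prove the theorem in Appendix~\ref{app:main}.

Write $\ket\Phi=\chi^{-1/2}\sum_a\ket{a,a}$. The \emph{Choi state} of an isometry $V$ on $\C^\chi$ is $(I\otimes V)\ket\Phi$, and its first register is the \emph{reference}. Given $N$ Choi states, port-based teleportation acts on an input and the $N$ references. It returns a pointer to a copy whose output now holds $V$ applied to the input. No correction is needed, so later stages can process all $N$ outputs before the pointer is known.

\begin{algo}[Parallel assembly]\label{alg:assemble}
\emph{Input:} a tree of isometries, circuits for their Choi states, and a tolerance $\epsilon_v$ for each non-root node. \emph{Output:} the Choi state of the composite isometry.
\begin{enumerate}\itemsep0pt
\item Prepare one Choi state for the root. For every copy of a node and every child $v$ of that node, prepare $(\chi/\epsilon_v)^{O(1)}$ copies for $v$.
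\item Run all teleportation circuits simultaneously and coherently.
\item Move the copies selected by the pointers to the output positions.
\item Undo the preparation of all other copies, and apply amplitude amplification.
\end{enumerate}
\end{algo}

The depth of this procedure does not depend on the height of the tree. Its width is governed by the product of the numbers $\chi/\epsilon_v$ along a root-to-leaf path, subject to $\sum_v\epsilon_v\le1/2$. For a balanced binary tree this is $n^{O(\log n)}$. It is polynomial if the tree has bounded height, or if the degrees grow doubly exponentially with the distance from the root. We therefore need nodes of very high degree whose Choi states are easy to prepare.

To find them, let $s_1\ge s_2\ge\cdots$ be the singular values of the transfer map of an interval $I$, in a gauge where this map is a contraction, and put
\[
\loss_r(I)=-\ln(s_1\cdots s_r).
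\]
This quantity is superadditive under concatenation. Suppose that $I$ has loss at most $\theta$ and consists of pieces whose transfer maps have approximate rank $r$. We show that every piece is then polynomially close to a renormalization fixed point, and that these fixed points fit together. A chain of $\theta^{-\Omega(1)}$ such pieces is a linear combination of product states of bounded total weight, so it is easy to prepare. Moreover, the pieces can be chosen to have loss $\theta^{1+\Omega(1)}$. Repeating the split gives doubly exponentially growing degrees. Finally, an interval that accumulates loss $\Theta(\log n)$ drops in approximate rank, which can happen only a bounded number of times.

\begin{algo}[Constant-depth MPS circuit]\label{alg:main}
\emph{Input:} the tensors of $\ket\psi$. \emph{Output:} a circuit preparing $\ket\psi$.
\begin{enumerate}\itemsep0pt
\item Pass to the symmetric canonical gauge, and add extra physical levels of weight $1/(2n)$ to each site.
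\item For $r$ decreasing to $1$, merge the current intervals into longer ones on which $s_r$ is inverse-polynomially small.
\item Split each new interval into $O(\log n)$ pieces. Split those of small loss recursively, with thresholds $\theta_{j+1}=\theta_j^{1+\Omega(1)}$, until the previous intervals are reached.
\item Apply Algorithm~\ref{alg:assemble} to each recursive splitting, and then once more to the resulting tree of bounded height.
\item Project away the extra levels and remove the postselection.
\end{enumerate}
\end{algo}

For growing bond dimension we use Algorithm~\ref{alg:assemble} alone. A \emph{$\chi$-hierarchy} for a state is a rooted binary tree of height $O(\log n)$, with the sites as leaves, such that the reduced state on the leaves below any node has rank at most $\chi$. Every state in $\mathrm{MPS}(D)$ has a $D^2$-hierarchy. The hypotheses output by the exact and closest-MPS algorithms of \cite{LCH25} have hierarchies with polynomial $\chi$.

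\begin{theorem}\label{thm:anyD}
For every $\alpha>0$, every $n$-qudit pure state with a $\chi$-hierarchy is prepared exactly in depth $O_\alpha(1)$ and width $(nd\chi)^{O_\alpha(\log^\alpha n)}$.
\end{theorem}

\begin{proof}[Proof sketch]
Assemble $O(\log^\alpha n)$ levels at a time, regard the results as single nodes, and repeat $\lceil1/\alpha\rceil$ times. This requires a teleportation circuit whose depth is independent of both the dimension and the accuracy. Appendix~\ref{app:assemble} constructs one and gives the proof.
\end{proof}

\section{Implementation with few ancillas and on lattices}

The exponent $K$ can be traded for a constant factor in depth.

\begin{theorem}\label{thm:width}
Fix $D$ and $d$. For $2\le g\le n$, every state in $\mathrm{MPS}(D)$ is prepared exactly with width $O(ng)$ and depth $O\bigl(1+\log\frac{\log n}{\log g}\bigr)$. In particular, width $O(n^{1+\alpha})$ allows constant depth, and width $O(n)$ allows depth $O(\log\log n)$.
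\end{theorem}

\begin{proof}[Proof sketch]
An isometry that splits an interval into $m$ pieces has an MPS as its Choi state. By Theorem~\ref{thm:main} it costs constant depth and width $\poly(m)$. In each layer of a tree we take $m$ as large as the width permits. See Appendix~\ref{app:appl}.
\end{proof}

A fan-out gate can be executed deterministically in constant depth with linearly many ancillas, by measuring them and applying Pauli corrections given by parities of the outcomes. Together with teleportation, this runs any constant-depth circuit of width $w$ in constant depth on a square lattice of $\poly(w)$ qubits \cite{BFLN24,FPVY25}. Hence:

\begin{corollary}
For fixed $D$ and $d$, every state in $\mathrm{MPS}(D)$ is prepared exactly and deterministically on a square lattice of $\poly(n)$ qubits by a constant number of rounds of nearest-neighbor gates, measurements and parity feedforward.
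\end{corollary}

\section{Learning MPS in constant depth}

\begin{theorem}\label{thm:learn}
Fix $D$ and $d$. Given $O(n^3\log(n/\delta)/\epsilon^2)$ copies of an unknown $\ket\psi\in\mathrm{MPS}(D)$, a polynomial-time algorithm outputs a circuit preparing a state $\ket{\hat\phi}$ such that $|\braket{\hat\phi|\psi}|^2\ge1-\epsilon$ with probability at least $1-\delta$. The output circuit, and the circuit applied to each copy, have constant depth and width $\poly(n)$.
\end{theorem}

\begin{proof}[Proof sketch]
We follow the sequential learner of \cite{CPF10}. The disentanglers found so far compose to the inverse of an isometry whose Choi state is an MPS. Before each step, we replace them by one constant-depth circuit. See Appendix~\ref{app:appl}.
\end{proof}

\subsection{Discussion and open questions}

The logarithmic number of levels in a disentangling tree need not be paid for in time. We pay in ancillas instead. The constants are large, and the results should be read as asymptotic. In particular, we make no claim about a line with a bounded number of qubits per site. We leave the following questions open.
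\begin{itemize}
\item \textbf{Dependence on $D$.} Is constant depth possible with width $\poly(n,D)$? Our exponent $K$ comes from the {\L}ojasiewicz inequality and is not explicit.
\item \textbf{Linear width.} Can the depth $O(\log\log n)$ at width $O(n)$ be lowered in the fan-out model?
\item \textbf{Trees.} Does Theorem~\ref{thm:main} extend to tree tensor networks? Our structure theorem uses the chain geometry.
\end{itemize}

\appendix

\section{Background knowledge}

\begin{fact}[\cite{HS05,TT16}]\label{f:classical}
Let $f$ be an injection on a set of bit strings. If $f$ and $f^{-1}$ have constant-depth AND/OR/NOT circuits of size $w$, then $\ket x\mapsto\ket{f(x)}$ is implemented exactly in depth $O(1)$ and width $\poly(w)$. The same holds for any product of $w$ diagonal two-qubit gates.
\end{fact}

\begin{fact}[Oblivious amplitude amplification \cite{GSLW19}]\label{f:amp}
If a circuit of depth $t$ and width $w$ realizes $cV$, where $V$ is an isometry and $|c|\ge1/3$, then $V$ is implemented in depth $O(t)$ and width $\poly(w)$.
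\end{fact}
Indeed, one extra qubit lowers $|c|$ to $\sin(\pi/10)$, and two amplification rounds then raise it to exactly $1$.

\begin{fact}[{\L}ojasiewicz inequality {\cite[Cor.~2.6.7]{BCR98}}]\label{f:loj}
Let $f\ge0$ be a polynomial on a compact semialgebraic set, with zero set $Z$. If $Z\ne\emptyset$, there are $C,c>0$ with $\operatorname{dist}(x,Z)\le Cf(x)^c$ on the set. If $Z=\emptyset$, then $f$ has a positive minimum.
\end{fact}

\begin{fact}[{\cite[Section 6.4]{Wol12}}]\label{f:fix}
Let $\mathcal E$ be a unital completely positive (CP) map whose adjoint has a positive definite fixed point. Then the Hilbert space decomposes as $\bigoplus_\lambda\C^{d_\lambda}\otimes\C^{m_\lambda}$ so that the fixed points of $\mathcal E$ are $\bigoplus_\lambda M_{d_\lambda}\otimes I$, and those of $\mathcal E^\dagger$ are $\bigoplus_\lambda M_{d_\lambda}\otimes\rho_\lambda$, for positive definite density matrices $\rho_\lambda$.
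\end{fact}

Postselection of inverse-polynomial amplitude can be removed by parallel repetition. The last assertion of the next lemma is due to Rosenthal \cite{Ros21}.

\begin{lemma}\label{l:post}
If a circuit of depth $t$ and width $w$ realizes $c\ket\phi$, where $\ket\phi$ is a unit vector and $c\neq0$, then $\ket\phi$ is prepared in depth $O(t)$ and width $\poly(w/|c|)$. In particular, every state of dimension $M$ is prepared in depth $O(1)$ and width $\poly(M)$.
\end{lemma}

\begin{proof}
Using one more qubit, assume $c=m^{-1/2}$ for a power of two $m\ge2$. Write $U\ket0=c\ket\phi\ket0+\ket\perp$, where the ancillas are nonzero in $\ket\perp$. Then $\bra0U^\dagger\ket\perp=1-1/m$.

Run $m$ copies of $U$. If exactly one copy $j$ has zero ancillas, write $j$ in an index register and swap copies $j$ and $1$. Otherwise raise a flag. Then apply $U^\dagger$ to copies $2,\dots,m$ and Hadamard gates to the index. This realizes $\ket\phi$ with amplitude
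\[
m\cdot m^{-1/2}\cdot c\,(1-1/m)^{m-1}\ge1/e,
\]
and Fact~\ref{f:amp} applies.

For the last assertion, pad $M$ to a power of two and write a uniform superposition over $x\in[M]$ in unary. Controlled on the $x$th qubit, rotate a private ancilla so that its amplitude on $0$ is $\braket{x|\phi}$. Converting back to binary realizes $M^{-1/2}\ket\phi$.
\end{proof}

\paragraph{Padding.}
We take the input dimension $\chi\ge2$ of every isometry to be a power of two. An isometry $V$ defined on $\ket0,\dots,\ket{r-1}$ is extended with an extra output register, by $\ket i\mapsto V\ket i\otimes\ket0$ for $i<r$ and $\ket i\mapsto\ket{0\cdots0}\otimes\ket i$ for $i\ge r$. In the Choi state we group this register with the reference. Padding then raises each Schmidt rank by at most one.

\section{Correctness of Algorithm~\ref{alg:assemble}}\label{app:assemble}

\subsection{The teleportation circuit}

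Let $G$ be a circuit on $\chi$-dimensional registers $X,R_1,\dots,R_N$, a pointer $P$ with values in $[N]$, and work qubits. Define a linear map $M(G)$ from $X$ to $B_1$ by the following experiment.
\begin{enumerate}\itemsep0pt
\item Put each $R_j$ in the state $\ket\Phi$ with an external \emph{port} $B_j$. Initialize the pointer and work qubits to zero, and apply $G$.
\item Swap $B_1$ with the port named by $P$.
\item Project $X$, $R_1$ and the work qubits onto zero, $P$ onto the uniform superposition, and $R_jB_j$ onto $\ket\Phi$ for all $j\ge2$.
\end{enumerate}

\begin{lemma}\label{l:gadget}
For $0<\epsilon\le1/2$ there are $N=(\chi/\epsilon)^{O(1)}$ and a circuit $G$ of depth $O(1)$ and width $\poly(N)$ such that $M(G)=cI$ with $|c|\ge1-\epsilon$. All implied constants are absolute.
\end{lemma}

The proof uses the Holstein--Primakoff approximation and the standard exchange of two oscillators by three shears. Oscillator methods were used for parallelization in \cite{NY26}.

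\begin{proof}
\emph{Step 1: encoding.} Let $N$ be a power of two. Rewrite each $R_j$ in unary, so that $R_jB_j$ is in the state $\Omega_R=\chi^{-1/2}\sum_a\ket{e_a}\ket a$. Append to the input $\ket a$ a uniform superposition over $l\in[N]$, and rewrite $(a,l)$ in unary. This gives $N$ blocks $O_1,\dots,O_N$ of $\chi$ qubits each. Block $l$ holds $\ket{e_a}$, and the others hold $\Omega_O=\ket{0^\chi}$.

\emph{Step 2: six pulses.} For an operator $h$ on one block, let $F_N(h)=N^{-1/2}\sum_jh_j$. Let $S$ be the diagonal operator on $\chi$ qubits that is $-1$ on strings of weight at least two and $+1$ elsewhere. For $\mu,\nu\in\{x,y\}$ put
\[
U_{\mu\nu}=\exp\Bigl(\tfrac{i\sqrt\chi}4\sum_aF_N(\sigma^\mu_a)_O\,F_N(S\sigma^\nu_aS)_R\Bigr)
\exp\Bigl(\tfrac{i\sqrt\chi}4\sum_aF_N(\sigma^\mu_a)_O\,F_N(\sigma^\nu_a)_R\Bigr),
\]
where $\sigma_a^\mu$ is a Pauli operator on the $a$th qubit of a block. Apply $U_{xy}U_{yx}U_{xy}$. Up to conjugation by $S^{\otimes N}$ and by one-qubit gates, each exponential is a product of diagonal two-qubit gates. By Fact~\ref{f:classical} the depth is constant.

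\emph{Step 3: the limit $N\to\infty$.} The state is always symmetric in the blocks $O_l$, and separately in the pairs $R_jB_j$. For either ensemble, identify the symmetric subspace with the states of at most $N$ particles in the bosonic Fock space over $\Omega^\perp$. Let $\N$ be the number operator. If $h$ is Hermitian, $\|h\|\le1$ and $\braket{\Omega|h|\Omega}=0$, then
\begin{equation}\label{eq:hp}
F_N(h)=b^\dagger(h\Omega)\sqrt{1-\N/N}+\sqrt{1-\N/N}\,b(h\Omega)+N^{-1/2}\,\mathrm d\Gamma(h_\perp).
\end{equation}
Here $h_\perp$ is the compression of $h$ to $\Omega^\perp$, and $\mathrm d\Gamma$ sums it over the particles. All operators in Step 2 meet these conditions, because they change the Hamming weight.

Define the \emph{ideal} pulses by replacing $F_N(h)$ with $F(h)=b^\dagger(h\Omega)+b(h\Omega)$. Let $x_a,p_a$ be the quadratures of the mode $\ket{e_a}$ of $O$. Let $x'_a,p'_a$ be those of the mode $f_a=\ket{0^\chi}\ket a$ of $RB$. On $O$ we have $F(\sigma_a^x)=\sqrt2x_a$ and $F(\sigma^y_a)=\sqrt2p_a$. On $RB$ the weight-two components cancel, so
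\[
F(\sigma_a^x)+F(S\sigma_a^xS)=\sqrt{8/\chi}\;x_a',\qquad
F(\sigma_a^y)+F(S\sigma_a^yS)=-\sqrt{8/\chi}\;p_a'.
\]
All fields within one $U_{\mu\nu}$ commute, since in each ensemble the vectors $h\Omega$ are all real or all imaginary. The ideal versions of $U_{xy}$ and $U_{yx}$ are therefore $e^{-i\sum x_ap'_a}$ and $e^{i\sum p_ax'_a}$. On each pair of positions, the three factors act by
\[
(u,v)\mapsto(u,u+v)\mapsto(-v,u+v)\mapsto(-v,u).
\]
The particle in mode $e_a$ thus moves to mode $f_a$, and all other modes end in the vacuum. In the original registers, the $O_l$ are zero and the remaining state is
\begin{equation}\label{eq:ideal}
N^{-1/2}\sum_j\ket{0^\chi}_{R_j}\ket a_{B_j}\otimes\bigotimes_{j'\ne j}(\Omega_R)_{R_{j'}B_{j'}}.
\end{equation}

\emph{Step 4: finite $N$.} Extend $F_N(h)$ by zero to states with more than $N$ particles. Equation~\eqref{eq:hp} and the bound $1-\sqrt{1-u}\le\sqrt u$ on $[0,1]$ give
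\[
\|(F_N(h)-F(h))\xi\|\le CN^{-1/2}\|(\N+1)\xi\|,\qquad
\|F_N(h)\xi\|,\ \|F(h)\xi\|\le C\|(\N+1)^{1/2}\xi\|.
\]
Now let $\N$ count the particles of both ensembles. The generators $H_N$ and $H$ of a real and an ideal pulse satisfy
\[
\|(H_N-H)\xi\|\le\chi^{O(1)}N^{-1/2}\|(\N+1)^2\xi\|.
\]
The ideal evolution populates only $O(\chi)$ modes. In the Heisenberg picture, a full or partial ideal pulse adds to each of their annihilation operators a linear combination of $2\chi$ fields, with coefficients $O(\sqrt\chi)$. There are six pulses and initially one particle. Hence $\|(\N+1)^2\xi\|\le\chi^{O(1)}$ along the entire ideal evolution. Duhamel's formula gives
\[
\|(e^{iH_N}-e^{iH})\xi\|\le\sup_{0\le s\le1}\|(H_N-H)e^{isH}\xi\|.
\]
Summing over the pulses, the real final state is within $\chi^{O(1)}N^{-1/2}$ of \eqref{eq:ideal}.

On the support of \eqref{eq:ideal}, exactly one $R_j$ is empty and the others have weight one. Using Fact~\ref{f:classical}, write $j$ into $P$, swap $R_j$ with $R_1$, and convert $R_2,\dots,R_N$ back to binary. The circuit $G_0$ built so far satisfies $\|M(G_0)-I\|\le\epsilon$ for some $N=(\chi/\epsilon)^{O(1)}$.

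\emph{Step 5: exactness.} Prepare a control register in the uniform superposition over the $\chi^2$ Pauli operators $Q$. Before $G_0$, apply $Q$ to $X$ and $\overline Q$ to every $R_j$. After $G_0$, apply $\overline Q^{\,\dagger}$ to $R_2,\dots,R_N$, and undo the preparation of the control. Call this circuit $G$.

On $\ket\Phi$, applying $\overline Q$ to $R_j$ equals applying $Q^\dagger$ to $B_j$. The operator $(Q^\dagger)^{\otimes N}$ on the ports commutes with $G_0$ and with the port swap. Also $\overline Q^{\,\dagger}\otimes Q^\dagger$ fixes $\bra\Phi$. Therefore
\[
M(G)=\mathbb E_Q\,Q^\dagger M(G_0)Q=\chi^{-1}\Tr[M(G_0)]\,I.\qedhere
\]
\end{proof}

The second assertion below is known \cite{Cao26}, and the route through teleportation follows \cite{SSW26,AN26}.

\begin{lemma}\label{l:apply}
If the Choi state of an isometry $V$ on $\C^\chi$ is prepared in depth $t$ and width $w$, then $V$ is implemented in depth $O(t)$ and width $\poly(w,\chi)$. Consequently, every linear map of norm at most one between spaces of dimension at most $M$ is realized in depth $O(1)$ and width $\poly(M)$.
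\end{lemma}

\begin{proof}
Run the experiment defining $M(G)$ with $\epsilon=1/2$ and with Choi states of $V$ in place of $\ket\Phi$. Project the unused copies by running their preparation backwards. This realizes $cV$, and Fact~\ref{f:amp} applies. For the second assertion, dilate the map to an isometry and prepare its Choi state by Lemma~\ref{l:post}.
\end{proof}

\subsection{Assembling a tree}

In a \emph{tree of isometries} $\mathcal T$, each node $v$ carries an isometry $V_v$ on $\C^\chi$. Its output consists of one register $X_u\cong\C^\chi$ for each child $u$, and possibly some external registers.

\begin{lemma}\label{l:tree}
Suppose every $V_v$ has a Choi state prepared in depth $t$ and width $w$. Give the non-root nodes tolerances $\epsilon_v>0$ with $\sum_v\epsilon_v\le1/2$. Let $L$ be the largest product of the numbers $\chi/\epsilon_v$ along a root-to-leaf path. Then the Choi state of the composite isometry is prepared exactly in depth $O(t)$ and width $\poly(w,|\mathcal T|,L)$, with absolute constants.
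\end{lemma}

\begin{proof}
Let $G_u,N_u,c_u$ come from Lemma~\ref{l:gadget} with tolerance $\epsilon_u$. Define a \emph{package} for $v$ recursively. It contains a Choi state of $V_v$. For each child $u$, it also contains $N_u$ packages for $u$, with $G_u$ applied to $X_u$ and to their references. The \emph{reference} of the package is that of its Choi state of $V_v$. All its other registers form its \emph{body}.

A package contains at most $|\mathcal T|L^{O(1)}$ Choi states. Distinct teleportation circuits act on disjoint registers. So a package is prepared in depth $t+O(1)$, by creating all Choi states and then running all teleportation circuits. The reference of the package is untouched, so the package is the Choi state of an isometry $\widetilde V_v$ from $\C^\chi$ to the body.

To \emph{resolve} a body for $v$, do the following for each child $u$.
\begin{enumerate}\itemsep0pt
\item Swap the body of the first package for $u$ with the body named by the pointer.
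\item Project $X_u$, the first reference, the pointer and the work qubits as in the definition of $M(G_u)$. Project packages $2,\dots,N_u$ onto the package state.
\item Resolve the body now in first position.
\end{enumerate}
The $N_u$ bodies are images of ports under the same isometry $\widetilde V_u$. Hence $G_u$ followed by steps 1 and 2 acts on $X_u$ as $c_u\widetilde V_u$. By induction, resolving the root package gives the desired Choi state multiplied by $\prod_uc_u$. This factor has modulus at least $1-\sum_u\epsilon_u\ge1/2$.

It remains to resolve in depth $O(t)$. No swap touches a register that has already been projected. We can therefore perform all projections at the end, in parallel, by running the relevant preparations backwards.

The swaps compose to a permutation of basis states. Consider a register belonging to a copy of $v$. The source of its final content is determined by the list of selected pointer values on the path from the root to $v$. There are at most $L^{O(1)}$ such lists. A proposed list specifies where each of its pointers is stored before the swaps, so it is tested by one conjunction. After the swaps, these pointers lie in the first packages, and one conjunction again suffices. Each bit of the permutation and of its inverse thus has a disjunctive normal form of polynomial size. Facts~\ref{f:classical} and~\ref{f:amp} finish the proof.
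\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anyD}]
The support of the reduced state at a node is contained in the tensor product of the supports at its children. After padding, these inclusions form a tree of isometries with fewer than $2n$ nodes and $h=O(\log n)$ levels. By Lemma~\ref{l:post}, each node has a Choi state of constant depth and width $\poly(d\chi)$.

Let $k=\lceil1/\alpha\rceil$ and $b=\lceil h^{1/k}\rceil$. Cut the tree after every $b^i$ levels, and call the components $i$-pieces. An $(i+1)$-piece is a tree of $i$-pieces with at most $b$ levels. Lemma~\ref{l:tree} applies to it with $\epsilon_v=1/(4n)$ and $L\le(4n\chi)^b$. After $k$ applications we obtain the Choi state of the whole tree, in depth $2^{O(k)}$ and width $(nd\chi)^{2^{O(k)}b}$. Lemma~\ref{l:apply} applies this isometry to the input $\ket0$, which produces the state.
\end{proof}

\section{Correctness of Algorithm~\ref{alg:main}}\label{app:main}

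A periodic MPS is an open-boundary MPS with the squared bond dimension. So we may assume that all Schmidt ranks between a prefix and its complement are at most $D$, where $D\ge2$ is a power of two. Put $\chi=D^2$. In this appendix, bounds on depth are absolute, while all other constants and exponents may depend on $D$.

\subsection{Gauge and splitting isometries}

A tensor with matrices $A_i$ is also a linear map $\mathbf A:\ket{b,a}\mapsto A^{ba}=\sum_i\braket{b|A_i|a}\ket i$ on $\C^\chi$. Its \emph{transfer map} is $T(Y)=\sum_iA_iYA_i^\dagger$. Its \emph{Gram matrix} $J=\mathbf A^\dagger\mathbf A$ is the transposed Choi matrix of $T$. Adjoints, norms and singular values $s_r(T)$ refer to the Hilbert--Schmidt inner product on $M_D$, and we set $s_{\chi+1}=0$. A subscript $I$ denotes the contraction of the tensors in an interval $I$.

\begin{lemma}\label{l:gauge}
There are tensors of physical dimension $d+\chi$ with the following properties.
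\begin{enumerate}\itemsep0pt
\item Every interval $I$ has $1/2\le\|T_I\|\le1$, and all eigenvalues of $J_I$ are at least $1/(8n^2\chi)$.
\item Projecting each site of $A_{[n]}^{11}$ onto its first $d$ levels gives $c\ket\psi$ with $c\ge1/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the canonical form of \cite{Vid03}. It has diagonal matrices $\Lambda_k>0$ of Schmidt coefficients, and at site $k$ it satisfies $\sum_i\Gamma_i\Lambda_{k-1}^2\Gamma_i^\dagger=I$ and $\sum_i\Gamma_i^\dagger\Lambda_k^2\Gamma_i=I$. The matrices $\Lambda_k^{1/2}\Gamma_i\Lambda_{k-1}^{1/2}$ represent $\ket\psi$. Their transfer map $T^\circ$ satisfies $T^\circ(\Lambda_{k-1})=\Lambda_k$ and $T^{\circ\dagger}(\Lambda_k)=\Lambda_{k-1}$.

The positive map $T^{\circ\dagger}T^\circ$ has a positive definite fixed point, so its powers are bounded. It is self-adjoint, so $\|T^\circ\|\le1$. Pad all matrices with zeros to size $D\times D$.

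Let $\gamma=1/(2n)$. Multiply these matrices by $\sqrt{1-\gamma}$, and add $\chi$ new levels with matrices $\sqrt{\gamma/D}\ket b\!\bra a$. The transfer map becomes $(1-\gamma)T^\circ+\gamma\Delta$, where $\Delta(Y)=\Tr(Y)I/D$. This is still a contraction. Since $(1-\gamma)^n\ge1/2$, item 2 follows. Testing on the unit vectors $\Lambda_k$ gives $\|T_I\|\ge1/2$.

For $|I|\ge2$, let $I'$ be the interior of $I$. In the CP order, $T_I$ dominates
\[
\tfrac12\gamma^2\Delta T^\circ_{I'}\Delta=\frac{\gamma^2\Tr T^\circ_{I'}(I_D)}{2D}\,\Delta .
\]
The trace is at least one, because $I_D\succeq\Lambda_k$ and $\Tr\Lambda_k\ge1$ for all $k$. The Gram matrix of $\Delta$ is $1/D$ times the identity, which gives the bound on $J_I$. For $|I|=1$, use the term $\gamma\Delta$.
\end{proof}

As in \cite{VCL05,MSWC24}, write the polar decomposition $\mathbf A_I=V_IJ_I^{1/2}$. The \emph{compressed tensor} $J_I^{1/2}$ has physical space $\C^\chi$ and transfer map $T_I$. Suppose $I$ is split into consecutive intervals $I_1,\dots,I_m$, and let $\mathbf C$ be the contraction of their compressed tensors. Then
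\begin{equation}\label{eq:split}
V_I=(V_{I_1}\otimes\cdots\otimes V_{I_m})\,\mathbf CJ_I^{-1/2}.
\end{equation}
Thus $\mathbf CJ_I^{-1/2}$ is an isometry, which we call the \emph{splitting isometry}. Any recursive splitting of $[n]$ into sites expresses $V_{[n]}$ as a tree of isometries.

\subsection{Intervals of small loss}

Let $\mathcal A=\bigoplus_\lambda M_{d_\lambda}$, with the Hilbert--Schmidt inner product. An \emph{embedding} of $\mathcal A$ is a map
\[
E(Y)=\sum_{\lambda,\mu}t_{\lambda\mu}U_{\lambda\mu}Y_\lambda U_{\lambda\mu}^\dagger ,
\]
where the $U_{\lambda\mu}:\C^{d_\lambda}\to\C^D$ are isometries with mutually orthogonal ranges, $t_{\lambda\mu}\ge0$, and $\sum_\mu t_{\lambda\mu}^2=1$. Embeddings are CP and isometric. The next lemma is a form of the known description of renormalization fixed points \cite{CPSV17}.

\begin{lemma}\label{l:exact}
(i) Every nonzero CP orthogonal projection $\Pi$ on $M_D$ equals $EE^\dagger$ for an embedding $E$. (ii) Every CP unitary map $\Theta$ between two such algebras is a $*$-isomorphism.
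\end{lemma}

\begin{proof}
(i) Put $\tau=\Pi(I)\succeq0$. Then $\Pi(\tau)=\tau$, and by positivity every matrix in the range of $\Pi$ is supported on the support of $\tau$. On that support, define
\[
\mathcal E(Y)=\tau^{-1/2}\Pi(\tau^{1/2}Y\tau^{1/2})\tau^{-1/2}.
\]
This map is unital and CP, and self-adjointness of $\Pi$ gives $\mathcal E^\dagger(\tau^2)=\tau^2$. By Fact~\ref{f:fix}, $\tau^2=\bigoplus_\lambda Y_\lambda\otimes\rho_\lambda$ with $Y_\lambda>0$. The range of $\Pi$ is therefore
\[
\tau^{1/2}\operatorname{Fix}(\mathcal E)\,\tau^{1/2}=\bigoplus_\lambda M_{d_\lambda}\otimes\rho_\lambda^{1/2}.
\]
This is the range of an embedding whose $t_{\lambda\mu}^2$ are the eigenvalues of $\rho_\lambda$.

(ii) The inverse $\Theta^\dagger$ is also CP, so $\Theta$ is a bijection between the positive cones. It preserves extreme rays and inner products. Hence it maps orthogonal rank-one projections to orthogonal rank-one projections. So $\Theta(I)$ is a projection in the interior of the cone, which forces $\Theta(I)=I$. The Kadison--Schwarz inequalities for $\Theta$ and $\Theta^{-1}$ now give $\Theta(Y^\dagger Y)=\Theta(Y)^\dagger\Theta(Y)$. Multiplicativity follows by polarization.
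\end{proof}

We need a robust version for inhomogeneous chains, with an error independent of their length.

\begin{lemma}\label{l:robust}
There are $c,\theta_0>0$, depending only on $D$, such that the following holds for $0<\theta\le\theta_0$ and $1\le r\le\chi$. Let $T_1,\dots,T_m$ be CP contractions with $s_{r+1}(T_k)\le\theta$ for all $k$ and $s_r(T_m\cdots T_1)\ge1-\theta$. Then there are embeddings $E_0,\dots,E_m$ of a single algebra with $\|T_k-E_kE_{k-1}^\dagger\|\le\theta^c$ for all $k$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $C\theta^{c'}$, with $C,c'>0$ depending only on $D$. Every consecutive subproduct has $s_r\ge1-\theta$. In particular, $T_kT_k^\dagger$ and $T_k^\dagger T_k$ are within $2\theta$ of rank-$r$ orthogonal projections $Q_k$ and $Q'_k$. For $k\ge2$,
\[
\Tr(Q'_kQ_{k-1})\ge\|T_kT_{k-1}\|_F^2-O(\theta)\ge r-O(\theta),
\]
so $\|Q_k'-Q_{k-1}\|_F^2=O(\theta)$. Put $W_0=T_1^\dagger T_1$ and $W_k=T_kT_k^\dagger$. We have shown that $W_{k-1}\approx T_k^\dagger T_k$ and $W_k^2\approx W_k$.

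Apply Fact~\ref{f:loj} to $\|W^2-W\|_F^2$ on the set of self-adjoint CP contractions. It gives CP orthogonal projections $\Pi_k\approx W_k$, which are nonzero for small $\theta_0$. By Lemma~\ref{l:exact}(i), $\Pi_k=F_kF_k^\dagger$ for an embedding $F_k$ of some algebra $\mathcal A_k$.

Since $T_k\approx T_kT_k^\dagger T_k$, we have $T_k\approx\Pi_kT_k$ and $T_k\approx T_k\Pi_{k-1}$. The CP contraction $\Theta'_k=F_k^\dagger T_kF_{k-1}$ therefore satisfies
\[
T_k\approx F_k\Theta_k'F_{k-1}^\dagger,\qquad\Theta_k'^\dagger\Theta_k'\approx I,\qquad\Theta_k'\Theta_k'^\dagger\approx I.
\]
Apply Fact~\ref{f:loj} again, now to $\|\Theta^\dagger\Theta-I\|_F^2+\|\Theta\Theta^\dagger-I\|_F^2$ on the CP contractions from $\mathcal A_{k-1}$ to $\mathcal A_k$. There are finitely many pairs of algebras, since $\sum_\lambda d_\lambda\le D$. For small $\theta_0$, pairs with an empty zero set cannot occur. By Lemma~\ref{l:exact}(ii), we obtain $*$-isomorphisms $\Theta_k\approx\Theta'_k$.

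A $*$-isomorphism permutes blocks and conjugates them by unitaries. Hence $E_k=F_k\Theta_k\cdots\Theta_1$ is an embedding of $\mathcal A_0$, and $E_kE_{k-1}^\dagger=F_k\Theta_kF_{k-1}^\dagger\approx T_k$. Decreasing the exponent and $\theta_0$ absorbs the constant $C$.
\end{proof}

Put $\kappa=c/4$. Decrease $\theta_0$ so that $\theta_0<1/2$, $\theta_0^{-\kappa/2}\ge3$ and $2D^6\theta_0^{\kappa}\le1$.

\begin{lemma}\label{l:quiet}
Let $0<\theta\le\theta_0$, and split $I$ into $m\le\theta^{-\kappa}$ intervals $I_k$. Suppose $\loss_r(I)\le\theta$ and $s_{r+1}(T_{I_k})\le\theta$ for all $k$. Then the Choi state of the splitting isometry is prepared exactly in depth $O(1)$ and width $\poly(n)$.
\end{lemma}

\begin{proof}
Since $s_r(T_I)\ge e^{-\theta}\ge1-\theta$, Lemma~\ref{l:robust} applies. Denote the data of $E_k$ by $t_{k,\lambda\mu}$ and $U_{k,\lambda\mu}$.

\emph{Step 1: the fixed-point tensors.} Call $\omega=(\lambda,x)$ with $x\in[d_\lambda]$ a \emph{regular index}. There are at most $D$ of these. Each embedding has at most $D$ pairs $(\lambda,\mu)$, which we identify with basis vectors of $\C^D$. Define
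\[
p_k(\omega,a)=\sum_\nu\sqrt{t_{k-1,\lambda\nu}}\braket{x|U_{k-1,\lambda\nu}^\dagger|a}\ket{\lambda\nu},\qquad
q_k(b,\omega)=\sum_\mu\sqrt{t_{k,\lambda\mu}}\braket{b|U_{k,\lambda\mu}|x}\ket{\lambda\mu}.
\]
These vectors have norm at most one. The tensor $B_k^{ba}=\sum_\omega p_k(\omega,a)\otimes q_k(b,\omega)$ has physical space $\C^D\otimes\C^D=\C^\chi$ and transfer map $E_kE_{k-1}^\dagger$. Orthogonality of the ranges of the $U_{k,\lambda\mu}$ gives
\begin{equation}\label{eq:dimer}
\sum_bq_k(b,\omega)\otimes p_{k+1}(\omega',b)=\delta_{\omega\omega'}\sum_\mu t_{k,\lambda\mu}\ket{\lambda\mu}\ket{\lambda\mu}.
\end{equation}
The last sum is a unit vector.

\emph{Step 2: an exact expansion.} The Gram matrices of $I_k$ and $B_k$ differ by at most $D^2\theta^c$ in trace norm. Use the polar decomposition of $\mathbf B_k$ and the Powers--St{\o}rmer inequality $\|J^{1/2}-J'^{1/2}\|_F^2\le\|J-J'\|_1$. They give a unitary $u_k$ on $\C^\chi$ with
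\[
\|u_kJ_{I_k}^{1/2}-\mathbf B_k\|_F\le\xi:=2D\theta^{c/2}.
\]
Expand the difference in matrix units. For each \emph{defect index} $\omega=(a',b',i,i')\in[D]^4$, put $p_k(\omega,a)=\delta_{aa'}\ket i$ and $q_k(b,\omega)=\delta_{bb'}\ket{i'}$. Then
\[
u_kJ_{I_k}^{1/2}\ket{b,a}=\sum_\omega z_k(\omega)\,p_k(\omega,a)\otimes q_k(b,\omega),
\]
where $z_k=1$ on regular indices and $|z_k|\le\xi$ on defects. Up to the unitaries $u_k$ and a fixed reordering of registers, the vector $\ket{\mathbf C}=\sum_{a,b}\ket{b,a}\otimes\mathbf C\ket{b,a}$ equals
\begin{equation}\label{eq:lcu}
\sum_{\omega_1,\dots,\omega_m}\Bigl(\prod_kz_k(\omega_k)\Bigr)\,g_0(\omega_1)\otimes g_1(\omega_1,\omega_2)\otimes\cdots\otimes g_{m-1}(\omega_{m-1},\omega_m)\otimes g_m(\omega_m).
\end{equation}
Here $g_k(\omega,\omega')$ is the left side of \eqref{eq:dimer}. It has norm at most one, because only one term survives if either index is a defect. The end vectors $g_0(\omega)=\sum_a\ket a\otimes p_1(\omega,a)$ and $g_m(\omega)=\sum_bq_m(b,\omega)\otimes\ket b$ have norm at most $\sqrt D$. By \eqref{eq:dimer}, only sequences in which adjacent regular indices agree contribute.

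\emph{Step 3: a circuit for the expansion.} We use a linear combination of unitaries \cite{CW12}. Encode the contributing sequences by strings $y_0,\dots,y_m$, as follows.
\begin{itemize}\itemsep0pt
\item The symbol $y_0$ announces a regular index and has weight $1$.
\item For $k\ge1$, the symbol $y_k$ may be blank, with weight $1$. Then $\omega_k$ is the most recently announced index.
\item Otherwise $y_k$ consists of a defect $\omega_k$ and a newly announced regular index, and has weight $|z_k(\omega_k)|$.
\end{itemize}
Call $y$ valid if every announcement that is not immediately followed by a blank equals a fixed default. Valid strings correspond bijectively to sequences whose adjacent regular indices agree. The weight $w(y)$ is the product of the weights of its symbols. The total weight of all strings is
\[
Z\le D(1+D^5\xi)^m\le eD,
\]
since $mD^5\xi\le2D^6\theta^{\kappa}\le1$.

Prepare the product state $\sum_y\sqrt{w(y)/Z}\ket y$. Flag invalid strings and compute all $\omega_k$, using Fact~\ref{f:classical}. Controlled on these indices, apply the phases of the $z_k$ and realize $g_0/\sqrt D,g_1,\dots,g_{m-1},g_m/\sqrt D$. Each such operation is a contraction of bounded dimension, so Lemma~\ref{l:apply} applies, and they run in parallel. Uncompute the indices, undo the preparation of $y$, and apply the $u_k^\dagger$. This realizes $\ket{\mathbf C}/(DZ)$.

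Finally, apply $(J_I^{-1/2})^{\mathsf T}/\|J_I^{-1/2}\|$ to the register $\ket{b,a}$. By \eqref{eq:split} and Lemma~\ref{l:gauge}, this realizes the required Choi state with amplitude $\Omega(1/n)$. Lemma~\ref{l:post} removes the postselection.
\end{proof}

\subsection{Choosing the tree}

For contractions we have $\loss_r\ge0$, and each $s_r(T_I)$ can only decrease when $I$ grows. The product of the top $r$ singular values is submultiplicative. So for adjacent intervals,
\begin{equation}\label{eq:super}
\loss_r(I\cup I')\ge\loss_r(I)+\loss_r(I').
\end{equation}
Define
\[
\theta_{j+1}=\theta_j^{1+\kappa/2},\qquad m_j=\theta_j^{-\kappa},\qquad j_*=\min\{j:m_j\ge n\},\qquad\eta=\theta_{j_*}.
\]
The numbers $\log m_j$ form an increasing geometric sequence. Hence $\eta\ge n^{-O(1)}$ and $\sum_{j\le j_*}\log m_j=O(\log n)$.

Fix $r$ and a partition of $[n]$ into intervals with $s_{r+1}\le\eta$. Call its parts \emph{atoms}, and call a union of consecutive atoms a \emph{run}. Every nonempty run also has $s_{r+1}\le\eta$.

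\begin{lemma}\label{l:greedy}
For $\theta>0$, a run of loss at most $\ell$ splits into at most $2\ell/\theta+1$ pieces, each of which is an atom or a run of loss at most $\theta$.
\end{lemma}

\begin{proof}
Remove the longest initial run of loss at most $\theta$, which may be empty, and then the next atom. Repeat. Each removed pair has combined loss greater than $\theta$. By \eqref{eq:super} there are at most $\ell/\theta$ pairs, followed by at most one final run.
\end{proof}

\begin{lemma}\label{l:tower}
Let $I$ be a run with $\loss_r(I)\le\theta_0$. The Choi state of the isometry splitting $I$ into its atoms is prepared exactly in depth $O(1)$ and width $\poly(n)$.
\end{lemma}

\begin{proof}
Build a tree rooted at $I$ whose nodes at distance $j$ from the root are runs of loss at most $\theta_j$. For $j<j_*$, split each such run by Lemma~\ref{l:greedy} with threshold $\theta_{j+1}$. This gives at most $2\theta_j^{-\kappa/2}+1\le m_j$ pieces. Atoms become external outputs, and the other pieces become children. For $j=j_*$, split directly into atoms, of which there are at most $n\le m_j$. Lemma~\ref{l:quiet} applies to every node with $\theta=\theta_j$.

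There are at most $n_j=m_0\cdots m_{j-1}=m_j^{O(1)}$ nodes at distance $j$. For $j\ge1$, give each of them tolerance $2^{-j-1}/n_j$. These tolerances sum to at most $1/2$. The parameter $L$ of Lemma~\ref{l:tree} satisfies
\[
\log L\le\sum_{j=1}^{j_*}\log(2^{j+1}\chi n_j)=O\Bigl(\sum_{j\le j_*}\log m_j\Bigr)=O(\log n).
\]
That lemma gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal P_\chi$ be the partition into single sites. Suppose all parts of $\mathcal P_r$ have $s_{r+1}\le\eta$, and regard them as atoms. We define $\mathcal P_{r-1}$ as follows.

If $s_r(T_{[n]})>\eta$, set $\mathcal P_{r-1}=\{[n]\}$ and stop. By Lemma~\ref{l:gauge}, this happens at $r=1$ at the latest. Otherwise, scan the atoms from left to right and close a block as soon as it has $s_r\le\eta$. Append any remainder to the last block. These blocks have $s_r\le\eta$, and they form $\mathcal P_{r-1}$.

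In either case, a part of $\mathcal P_{r-1}$ consists of at most one atom and at most two runs with $s_r>\eta$. Each such run has loss at most $r\ln(1/\eta)=O(\log n)$. By Lemma~\ref{l:greedy}, the part splits into $O(\log n)$ pieces that are atoms or runs of loss at most $\theta_0$. The Choi state of this splitting has dimension $\chi^{O(\log n)}=\poly(n)$, so Lemma~\ref{l:post} prepares it. Lemma~\ref{l:tower} prepares the Choi states that split the remaining runs into atoms.

Attach the single-site isometries $V_{\{k\}}$, whose Choi states also come from Lemma~\ref{l:post}. We have expressed $V_{[n]}$ as a tree $\mathcal T$ with at most $2\chi+1$ levels and $O(n)$ nodes. Every node has a Choi state of absolute constant depth and width $\poly(nd)$. Apply Lemma~\ref{l:tree} with all tolerances equal to $1/(2|\mathcal T|)$. Then $L=n^{O(\chi)}$, so the Choi state of $V_{[n]}$ has absolute constant depth and polynomial width.

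By Lemma~\ref{l:apply}, we can apply $V_{[n]}$ to the normalization of $J_{[n]}^{1/2}\ket{1,1}$. This prepares $A^{11}_{[n]}/\|A^{11}_{[n]}\|$. The norm in the denominator is at most one, because $T_{[n]}$ is a contraction. Flagging the extra physical levels therefore realizes $\ket\psi$ with amplitude at least $1/\sqrt2$. Fact~\ref{f:amp} completes the circuit.

It remains to bound the classical time. The canonical form and all partitions come from spectral decompositions of small matrices. The embeddings of a given algebra range over finitely many compact families of fixed dimension, so they have a $\theta^c$-net of size $\poly(n)$. Dynamic programming along the chain finds net points $E_k$ with $\|T_k-E_kE_{k-1}^\dagger\|\le3\theta^c$. The factor $2$ in $\xi$ allows for this error. The constants $c_u$ needed for exact amplification are matrix elements of the pulses on symmetric subspaces, which have dimension $\poly(N)$ for fixed $D$. All other gates and amplitudes are explicit.
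\end{proof}

\section{Width reduction and learning}\label{app:appl}

In this appendix, constants may depend on $D$ and $d$.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $S_I$ be the support of the reduced state of $\ket\psi$ on an interval $I$. Cutting the two bonds at its ends shows that $\dim S_I\le D^2$. For a splitting into $m\ge2$ intervals, consider the inclusion $S_I\subseteq S_{I_1}\otimes\cdots\otimes S_{I_m}$. The marginal of its Choi state on the first $k$ factors is supported in $S_{I_1\cup\dots\cup I_k}$. After padding, with the reference placed last, this Choi state is an MPS of bond dimension at most $D^2+1$ and bounded local dimension. By Theorem~\ref{thm:main} and Lemma~\ref{l:apply}, the inclusion is implemented in constant depth and width $m^{K'}$, for a constant $K'$.

Put $\ell_0=1$ and $\ell_{j+1}=b_j\ell_j$, where $b_j=\max\{2,\lfloor(g\sqrt{\ell_j})^{1/K'}\rfloor\}$. Stop once $\ell_j\ge n$. Partition the chain into intervals of length $\ell_j$, with the last one possibly shorter. Applying the inclusions from the coarsest partition to the finest prepares $\ket\psi$.

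The layer that produces intervals of length $\ell_j$ has $O(n/\ell_j)$ nodes, each of width $O(g\sqrt{\ell_j})$. Since $\ell_j\ge2^j$, the total width is $O(ng)$. Also $b_j\ge(g\sqrt{\ell_j})^{1/(2K')}$. Hence $\log\ell_1=\Omega(\log g)$, and $\log\ell_j$ grows geometrically from there. The number of layers is $O(1+\log(\log n/\log g))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\rho_k$ be the reduced state on the first $k$ sites. Its rank is at most $r_k$, where $r_k=D^2$ for $k<n$ and $r_n=1$. Starting from $S_0=\C$, we construct subspaces $S_k\subseteq S_{k-1}\otimes\C^d$ of dimension at most $r_k$. Let $W_k$ be an isometry onto $S_k$, and put $P_k=W_kW_k^\dagger$.

By the nesting, the padded Choi state of $W_k$ is an MPS of bond dimension at most $D^2+1$. Theorem~\ref{thm:main} and Lemma~\ref{l:apply} therefore give a constant-depth circuit for $W_k$, computable in polynomial time.

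At step $k$, run the circuit for $W_{k-1}$ backwards on the first $k-1$ sites of a fresh copy. Test whether all its non-input qubits are zero. The accepting branch, together with site $k$, is in the subnormalized state
\[
\tau_k=(W_{k-1}^\dagger\otimes I)\,\rho_k\,(W_{k-1}\otimes I).
\]
This state has bounded dimension and rank at most $r_k$. Put $\zeta=\epsilon/(2n)$. Pauli measurements on $O(\zeta^{-2}\log(n/\delta))$ copies give an estimate $\hat\tau_k\succeq0$ with $\|\hat\tau_k-\tau_k\|_1\le\zeta$, except with probability $\delta/n$.

Keep the top $r_k$ eigenvectors of $\hat\tau_k$, or all of them if there are fewer. Let $S_k$ be the image of their span under $W_{k-1}\otimes I$. As in \cite{LCH25}, the Eckart--Young--Mirsky theorem bounds the discarded weight of $\hat\tau_k$ by $\zeta$, and hence that of $\tau_k$ by $2\zeta$. Thus
\[
\|P_k\psi\|^2\ge\Tr\tau_k-2\zeta=\|P_{k-1}\psi\|^2-2\zeta.
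\]
With probability at least $1-\delta$, the unit vector $\ket{\hat\phi}$ spanning $S_n$ has fidelity at least $1-2n\zeta=1-\epsilon$ with $\ket\psi$. The circuit for $W_n$ prepares it. The $n$ steps use $O(n^3\log(n/\delta)/\epsilon^2)$ copies in total.
\end{proof}

\end{document}
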